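# DECIDING UNIQUE SOLVABILITY OF THE ABSOLUTE VALUE EQUATION FASTER THAN BY SIGN ENUMERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For rational $n\times n$ matrices $A,B$ of total binary length $L$, we decide whether $Ax+B|x|=b$ has exactly one solution for every $b$ in time $2^{n-cn^{1/3}}L^{O(1)}$, where $c>0$ is an absolute constant. The algorithm is deterministic and exact, and it runs on a random access machine with exponential memory. The same bound holds for recognizing $P$-matrices, for regularity of $[A-I,A+I]$, and for positive definiteness of symmetric interval matrices. We also prove that the base 2 cannot be lowered for any of these problems unless it can be lowered for satisfiability of formulae with $n^{2-\delta}$ clauses, for every $\delta>0$.

**1. Introduction.** This paper concerns the absolute value equation

$$Ax+B|x|=b \tag{1.1}$$

with square matrices $A,B$ of order $n$. Rohn's sign accord algorithm [18] either solves (1.1) or establishes singularity of the interval matrix $[A-|B|,A+|B|]$. It may need exponentially many steps [6], but for regular data the solution can be found from $O(1.61^n)$ linear systems by the method of Szabó and Welzl [21]. Finding a solution does not reveal whether the equation is uniquely solvable. We study that question together with three related ones.

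(I) Does (1.1) have exactly one solution for each $b$?

(II) Is a given matrix a $P$-matrix, i.e., are all its principal minors positive?

(III) Is the interval matrix $[A-I,A+I]$ regular?

(IV) Is a symmetric interval matrix $[A-\Delta,A+\Delta]$ positive definite?

All four are co-NP-hard [7], [9], [10], and each can be answered by examining $2^n$ sign vectors [9], [16], [17]. For (II), Tsatsomeros and Li [22] organized the enumeration so that it takes $O(2^n)$ arithmetic operations. Rump's test [19] is often faster, but remains exponential in the worst case. Kreinovich [12] proved that no member can be omitted from Rohn's fixed sets of test matrices. To our knowledge, no worst-case bound smaller than $2^n$ by more than a polynomial factor has been known for any of (I)–(IV).

Our main result (Theorem 4.1) decides all four problems in time

$$2^{\,n-cn^{1/3}}L^{O(1)}.$$

Thus the signs of $2^n$ determinants can be certified while only a superpolynomially small fraction of them is computed. There is no assumption of sparsity, conditioning or distance from singularity. In the other direction, Theorem 5.1 shows that a bound $2^{(1-\varepsilon)n}L^{O(1)}$ for any of (I)–(IV) would give time $2^{(1-\varepsilon)n+o(n)}$ for satisfiability of formulae with $n$ variables and $n^{2-\delta}$ clauses of arbitrary width.

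The result is theoretical: we claim no speed-up at practical sizes. It does not cover solvability of (1.1) for a single $b$, nor regularity with a dense radius matrix.

The main tool (Theorem 3.1) is a data structure for the signs of many polynomials at an integer point. Its query time is sublinear in the number of polynomials and polynomial in both the degree and the number of variables. Meiser [13] achieved polynomial dependence on the dimension for hyperplanes. For algebraic hypersurfaces, the structure of [1] treats dimension and degree as constants, and Grigoriev [8] bounds only the number of branchings.

The scheme of fixing most variables and answering the remaining problem by point location was used by Bajpai et al. [2] for polynomials of bounded degree. They linearize the polynomials, which does not help here because the principal minors are linearly independent. Björklund, Kaski and Williams [4] combined self-reduction with tabulation to compute permanents and related sums, where signs play no role. We also use the evaluation tables of Kedlaya and Umans [11] and a standard $\varepsilon$-net argument. The new step is to certify a whole group of signs by a single polynomial of low degree, built from predicted orders of magnitude.

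Our notation follows [18]. Absolute values and inequalities are componentwise, $e$ is the vector of ones, $Y_n=\{-1,1\}^n$, and $T_y=\operatorname{diag}(y)$. Unlike [18], we put $\operatorname{sgn}0=0$. An interval matrix is *regular* if all its members are nonsingular. It is *positive definite* if $x^TSx>0$ for all its members $S$ and all $x\ne0$, and *symmetric* if its midpoint and radius are symmetric. Input data are rational, and $L\ge\max(n,2)$ is their binary length. Time is measured on a deterministic random access machine with logarithmic cost. The symbol $\log$ denotes the binary logarithm.

**2. Auxiliary results.** We begin with a known characterization; see [9, Theorem 7 and Corollary 4].

PROPOSITION 2.1. *For $A,B\in\mathbb R^{n\times n}$ the following are equivalent:*

(i) *the equation (1.1) has exactly one solution for each $b$,*

(ii) *$A+BT_t$ is nonsingular whenever $|t|\le e$,*

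(iii) *the numbers $\det(A+BT_z)$, $z\in Y_n$, are all positive or all negative.*

**Definition.** A pair $(A,B)$ with these properties is called *coherent*.

The next formula extends the test $1+2z_kC_{kk}>0$ of the sign accord algorithm from one sign to $s$ signs.

PROPOSITION 2.2. *Let $z'\in Y_{n-s}$, let $S=A+BT_{(z',e)}$ be nonsingular, and let $C$ be the trailing $s\times s$ block of $-S^{-1}B$. For $z''\in Y_s$ and $J=\{j\mid z''_j=-1\}$ we have*

$$\det(A+BT_{(z',z'')})=\det S\cdot\det (I+2C)_{JJ}.$$

*Proof.* Let $D$ be the diagonal 0–1 matrix marking the positions where $(z',z'')$ differs from $(z',e)$. Then $A+BT_{(z',z'')}=S(I-2S^{-1}BD)$. The unmarked columns of the second factor are unit vectors, so its determinant is its principal minor on the marked positions. □

With $s=n$ we see that $(A,B)$ is coherent if and only if $A+B$ is nonsingular and $(A+B)^{-1}(A-B)$ is a $P$-matrix. In particular, $M$ is a $P$-matrix if and only if $(I+M,I-M)$ is coherent. Hence (I) and (II) reduce to each other without change of order. Problem (III) is the case $B=I$ of (I).

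For (IV) we use Rohn's criterion [17]: a symmetric interval matrix $[A-\Delta,A+\Delta]$ is positive definite if and only if $A-T_z\Delta T_z$ is positive definite for each $z\in Y_n$. Below, $A$ and $\Delta$ are partitioned into blocks of orders $n-s$ and $s$.

PROPOSITION 2.3. *Let $A,\Delta$ be symmetric, let $z'\in Y_{n-s}$, and let $S=A_{11}-T_{z'}\Delta_{11}T_{z'}$ be positive definite. Put*

$$U=\begin{pmatrix}A_{12}& T_{z'}\Delta_{12}\end{pmatrix},\qquad V=\begin{pmatrix}A_{22}&0\\0&-\Delta_{22}\end{pmatrix}-U^TS^{-1}U .$$

*For $z=(z',z'')$, the matrix $A-T_z\Delta T_z$ is positive definite if and only if all leading principal minors of*

$$\begin{pmatrix}I&-T_{z''}\end{pmatrix}V\begin{pmatrix}I\\-T_{z''}\end{pmatrix} \tag{2.1}$$

*are positive.*

*Proof.* The matrix (2.1) is the Schur complement of $S$ in $A-T_z\Delta T_z$. □

We need one result from real algebraic geometry, due to Renegar [15, Proposition 4.1].

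PROPOSITION 2.4. *Let $g_1,\dots,g_m$ be integer polynomials in $d$ variables, of degree at most $D\ge1$, with coefficients of at most $\tau$ bits. There are $(2mD)^{O(d)}$ distinct vectors $(\operatorname{sgn}g_1(p),\dots,\operatorname{sgn}g_m(p))$, $p\in\mathbb R^d$, and they can be listed in time $(2mD)^{O(d)}\tau^{O(1)}$.*

The last proposition is a simple form of the evaluation tables of [11]. For an integer $\beta\ge1$ put

$$X=\{p\in\mathbb Z^d\mid |p|\le2^\beta e\}.$$

PROPOSITION 2.5. *Let an integer polynomial $F$ satisfy $|F|\le2^\Gamma$ on $X$, where $\Gamma$ is a positive integer. For each of the first $\Gamma+2$ primes $q$, store the residues of $F$ modulo $q$ at all points of $\{0,\dots,q-1\}^d$. This table has at most $(\Gamma+2)^{2d+1}$ entries, and it yields $F(p)$ for any $p\in X$ in time $(2d\beta\Gamma)^{O(1)}$.*

*Proof.* The primes do not exceed $(\Gamma+2)^2$, and their product exceeds $2^{\Gamma+1}+1$. Reduce $p$ modulo each prime, look up the residues of $F(p)$, and apply the Chinese remainder theorem. □

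The evaluation time does not depend on the number of terms of $F$. This is essential below.

**3. The sign counting algorithm.** In this section we construct the data structure.

THEOREM 3.1. *Let $h_1,\dots,h_K$ be integer polynomials in $d$ variables, of degree at most $D\ge1$, with coefficients of absolute value at most $2^\beta$. After preprocessing in time*

$$(2KdD\beta)^{O(d)}, \tag{3.1}$$

*the algorithm of Fig. 3.1 finds, for any $p\in X$, how many of the values $h_i(p)$ are positive, zero and negative, in time*

$$\sqrt K\,(2dD\beta\log 2K)^{O(1)}. \tag{3.2}$$

**Comment.** Evaluating about $\sqrt K$ suitably chosen polynomials lets us predict the sign and the binary order of magnitude of all the others, with at most $\sqrt K$ errors. A prediction of signs alone would be hard to check. A prediction of magnitudes can be checked on a whole group by one sum of even powers, and Proposition 2.5 makes this sum cheap to evaluate. The errors are then located by bisection.

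```
function counts = signcount(p)
compute lev h_i(p) for each i in N;
r = the stored profile having these entries on N;
counts = the stored numbers of positive, zero, negative entries of r;
list = { {1,...,K} };
while list is nonempty
    remove an interval J from list;
    if F_{r,J}(p) > 0
        if J = {i}
            in counts, replace sgn r_i by sgn h_i(p);
        else
            add both halves of J to list;
        end
    end
end
```

FIG. 3.1. *The sign counting algorithm. The objects used are defined in the proof.*

*Proof.* Put $\Lambda=dD+\beta(D+1)$. Each $h_i$ has at most $(D+1)^d\le2^{dD}$ terms, so $|h_i|\le2^\Lambda$ on $X$.

*1. Profiles.* Define the *level* of a real number $v$ by $\operatorname{lev}0=0$ and

$$\operatorname{lev}v=2^j\operatorname{sgn}v\qquad\text{if } 2^j\le|v|<2^{j+1},\quad j\in\{0,\dots,\Lambda\}.$$

For other $v$ the level is undefined. If all the levels exist, we call $(\operatorname{lev}h_1(p),\dots,\operatorname{lev}h_K(p))$ the *profile* of $p\in\mathbb R^d$. Every $p\in X$ has a profile, because the values $h_i(p)$ are integers.

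The existence and the entries of the profile are determined by the signs of the $K(2\Lambda+5)$ polynomials $h_i$ and $h_i\pm2^j$, $0\le j\le\Lambda+1$. By Proposition 2.4, the set $R$ of all profiles can be listed within the bound (3.1), and $|R|$ obeys the same bound.

*2. Prediction.* Call two profiles *distant* if they differ in more than $\sqrt K$ positions. We construct $N\subseteq\{1,\dots,K\}$ such that any two distant profiles differ on $N$.

Start with $N=\emptyset$ and consider the distant pairs that still agree on $N$. By averaging, some index separates more than a fraction $1/\sqrt K$ of them. Add this index to $N$ and repeat. Since there are fewer than $|R|^2$ pairs, the process ends with

$$|N|\le2\sqrt K\ln|R|+1. \tag{3.3}$$

For each restriction to $N$ of a member of $R$, choose one profile $r$ with that restriction. Store it in a search tree indexed by the restriction, together with the numbers of its positive, zero and negative entries.

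*3. Group tests.* For a level $\lambda$ and an integer $v$, put

$$u(v,\lambda)=\begin{cases}2v/\lambda-3&\text{if }\lambda\ne0,\\ 3v&\text{if }\lambda=0.\end{cases}$$

Directly from the definition,

$$\operatorname{lev}v=\lambda\ \Rightarrow\ |u(v,\lambda)|\le1,\qquad\quad |u(v,\lambda)|<3\ \Rightarrow\ \operatorname{sgn}v=\operatorname{sgn}\lambda. \tag{3.4}$$

Let $k$ be the least integer with $9^k>K$. Repeated halving of $\{1,\dots,K\}$ gives a binary tree of fewer than $2K$ intervals. For each such interval $J$ and each stored profile $r$, define

$$F_{r,J}(p)=2^{2k\Lambda}\sum_{i\in J}\Big(u(h_i(p),r_i)^{2k}-1\Big).$$

This is a polynomial in $p$. Its coefficients are integers, because every nonzero level divides $2^\Lambda$. For $p\in X$ it has two properties:

(a) if the profile of $p$ agrees with $r$ on $J$, then $F_{r,J}(p)\le0$;

(b) if $F_{r,J}(p)\le0$, then $\operatorname{sgn}h_i(p)=\operatorname{sgn}r_i$ for every $i\in J$.

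Property (a) follows from the first implication in (3.4). In case (b), each of the nonnegative numbers $u(h_i(p),r_i)^{2k}$ is at most $|J|<9^k$, so the second implication applies.

On $X$ we have $|F_{r,J}|\le K\,2^{2k(2\Lambda+3)}$. We build the tables of Proposition 2.5, with $\Gamma=O(k\Lambda)$, for all $F_{r,J}$ and all $h_i$. There are at most $2K|R|+K$ tables. Each entry is obtained by evaluating at most $K$ of the given polynomials. Hence the whole preprocessing takes time (3.1).

*4. Correctness.* The profile of $p\in X$ belongs to $R$, so the profile $r$ required in Fig. 3.1 exists. The intervals at which the search stops form a partition of $\{1,\dots,K\}$. On each of them, either the signs of $r$ are correct by (b), or the interval is a single index whose sign is computed directly. Thus the returned counts are correct.

*5. Query time.* The profile of $p$ agrees with $r$ on $N$, so the two differ in at most $\sqrt K$ positions. By (a), each interval with $F_{r,J}(p)>0$ contains such a position. There are therefore at most $\sqrt K(\lceil\log K\rceil+1)$ such intervals, and the number of intervals examined is at most twice that number plus one. Together with (3.3) and Proposition 2.5, this gives (3.2). □

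**4. Unique solvability and definiteness.** We can now prove the main result.

THEOREM 4.1. *There is an absolute constant $c>0$ such that each of the problems (I)–(IV) can be decided in time $2^{n-cn^{1/3}}L^{O(1)}$. If the answer to (I) is negative, a singular matrix $A+BT_t$ with $|t|\le e$ is found within the same time.*

*Proof.* It suffices to treat (I) and (IV). After multiplication by a common denominator the data are integral. We first describe the algorithm for an arbitrary $s$ with $1\le s<n$.

*1. Problem (I).* Let $\sigma=\operatorname{sgn}\det(A+B)$. If $\sigma=0$, the pair is not coherent. Otherwise apply the preprocessing of Theorem 3.1 to the $2^s-1$ principal minors of an $s\times s$ matrix of indeterminates.

For each $z'\in Y_{n-s}$, form $S=A+BT_{(z',e)}$. If $\sigma\det S\le0$, stop with a negative answer. Otherwise compute $C$ as in Proposition 2.2 and query the point

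$$p=|\det S|\,(I+2C).$$

This is an integer matrix. By Hadamard's inequality its entries are bounded by $2^\beta$, for some $\beta=L^{O(1)}$ independent of $z'$. By Proposition 2.2, all the queried minors are positive exactly when $\sigma\det(A+BT_{(z',z'')})>0$ for all $z''\in Y_s$. Hence $(A,B)$ is coherent if and only if every $z'$ passes both tests.

*2. A singular matrix.* If $\sigma=0$, take $t=e$. If some $z'$ fails, a single enumeration of $Y_s$ gives $z$ with $\sigma\det(A+BT_z)\le0$. Transform $e$ into $z$ one entry at a time, and stop at the first change after which the determinant no longer has sign $\sigma$. The determinant is affine in the changed entry, so it has a rational zero in $[-1,1]$. This gives $t$.

*3. Problem (IV).* Preprocess the leading principal minors of (2.1) for all $z''\in Y_s$, regarded as $s2^s$ polynomials in the $4s^2$ entries of $V$. Their coefficients are at most $4^ss!$ in absolute value.

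For each $z'\in Y_{n-s}$, test the matrix $S$ of Proposition 2.3 for positive definiteness. If it passes, query the integer point $p=(\det S)V$. Again $\beta=L^{O(1)}$ suffices. By Rohn's criterion and Proposition 2.3, the answer to (IV) is positive if and only if every $S$ passes and all queried values are positive.

*4. Choice of $s$.* In both cases $K\le s2^s$, $d\le4s^2$ and $D\le s$. By Theorem 3.1, the total time is at most

$$2^{\gamma s^2(s+\log L)}+2^{n-s}\,2^{s/2}L^{O(1)}$$

for an absolute constant $\gamma\ge1$. Put $s=\lfloor n^{1/3}/(2\sqrt\gamma)\rfloor$ and $c=1/(4\sqrt\gamma)$.

If $s\ge1$ and $\log L\le n^{1/3}$, the first term is at most $2^{n/2}$ and the second is $2^{n-cn^{1/3}}L^{O(1)}$. If $\log L>n^{1/3}$, plain enumeration already meets the bound, since $2^n\le2^{n-n^{1/3}}L$. If $s=0$, then $n$ is bounded and we also use enumeration. □

COROLLARY 4.2. (i) *If $\Delta\ge0$ has $k$ nonzero entries, regularity of $[A-\Delta,A+\Delta]$ can be decided in time $2^{k-ck^{1/3}}L^{O(1)}$.*

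(ii) *The least and the greatest eigenvalue attained by the symmetric members of a symmetric interval matrix can be computed to within $2^{-\ell}$ in time $2^{n-cn^{1/3}}(L+\ell)^{O(1)}$.*

*Proof.* (i) Using one column for each nonzero entry, write the members of the interval matrix as $A+UT_tW^T$, where $U,W$ are $n\times k$ matrices and $|t|\le e$. We may assume that $A$ is nonsingular. Then

$$\det(A+UT_tW^T)=\det A\cdot\det(I+W^TA^{-1}UT_t),$$

so regularity is equivalent to coherence of the pair $(I,W^TA^{-1}U)$ of order $k$.

(ii) The least eigenvalue exceeds $\theta$ if and only if $[A-\theta I-\Delta,A-\theta I+\Delta]$ is positive definite. Apply bisection to $\theta$. For the greatest eigenvalue, replace $A$ by $-A$. □

For diagonal $B$, part (i) determines which case of Rohn's theorem of the alternatives [18, Theorem 4.1] holds.

**5. The base of the exponent.** The saving in Theorem 4.1 is subexponential. We now show what an exponential saving would entail.

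THEOREM 5.1. *Let $0<\varepsilon<1$ and $0<\delta<1$. If one of the problems (I)–(IV) can be decided in time $2^{(1-\varepsilon)n}L^{O(1)}$, then satisfiability of formulae in conjunctive normal form with $n$ variables and at most $n^{2-\delta}$ clauses can be decided in time $2^{(1-\varepsilon)n+o(n)}$.*

**Comment.** Subexponential algorithms have recently been announced for every fixed clause width; see [5], [14]. A reduction from formulae of fixed width would therefore give no evidence of hardness, and our clauses have unrestricted width. For formulae of length $\ell$, the bound reported in [5] is $2^{O(\ell/\sqrt{\log\ell})}$, which does not improve on enumeration at the sizes considered here. We know of no algorithm with the running time in the conclusion for small $\delta$. Theorem 5.1 itself is an unconditional reduction.

*Proof.* Let $n$ be large, and put $w=\lceil\log^2n\rceil$ and $\theta=n^{1-\delta/2}$. We may assume that no clause mentions a variable twice.

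*1. Preparation.* We use Schuler's branching [20]. While some clause has more than $w$ literals, branch in two ways: replace the clause by its first $w$ literals, or make these literals false. Along any path the first choice occurs at most $n^2$ times and the second at most $n/w$ times. This produces at most $(2n^2)^{n/w}=2^{o(n)}$ formulae.

In each of them, at most $wn^{2-\delta}/\theta=o(n)$ variables occur more than $\theta$ times. Enumerate their values as well, and discard formulae containing an empty clause. It remains to consider one formula of width at most $w$ in which each variable occurs at most $\theta$ times. We reduce it in polynomial time to instances of order $n+o(n)$.

*2. Blocks, colours and weights.* Colour the variables greedily with at most $w\theta+1$ colours, so that the variables of each clause have distinct colours. Cut each class into pieces of size at most $w$. This gives $o(n)$ *blocks*, and no clause has two variables in one block.

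Next colour the clauses so that clauses of the same colour $a$ have the same width $w_a$ and meet no common block. Greedy colouring for each width needs at most $\kappa=w\lceil w^2\theta+1\rceil$ colours in total.

We assign weights to these colours by Behrend's construction [3]. Put $\mu=\lceil\sqrt{\log n}\,\rceil$ and $q=\lceil(\mu\kappa)^{1/(\mu-2)}\rceil$. The vectors of $\{0,\dots,q-1\}^\mu$ have at most $\mu q^2$ different Euclidean norms. Hence we can choose distinct vectors $g(1),\dots,g(\kappa)$ of equal norm among them. Define

$$H=w(wq)^\mu=n^{1-\delta/2+o(1)},\qquad f(a)=H+\sum_{j=1}^{\mu}g_j(a)(wq)^{j-1}.$$

For $1\le v\le w$ these weights satisfy

$$f(a_1)+\dots+f(a_k)=vf(a)\quad\Longrightarrow\quad k=v\ \text{ and }\ a_1=\dots=a_k=a. \tag{5.1}$$

Indeed, all weights lie in $[H,H+H/w)$, which forces $k=v$. No carries occur in base $wq$, so $g(a)$ is the average of the vectors $g(a_i)$. Strict convexity of the Euclidean ball makes them all equal.

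*3. Counting violated clauses.* Form a directed multigraph whose vertices are the blocks and a terminal vertex $*$. A clause of colour $a$, with literals in blocks $c_1,\dots,c_v$, contributes the path

$$c_1\to c_2\to\dots\to c_v\to *,$$

each arc having weight $f(a)$. Under a truth assignment, the $j$th arc of this path is *open* if the $j$th literal is false. There are at most $n^2$ arcs.

For $j\ge1$, let $\nu_j$ be the number of walks of total weight $j$ that end at $*$ and use only open arcs. The paths of colour $a$ are disjoint apart from $*$. By (5.1), $\nu_{w_af(a)}$ is therefore the number of violated clauses of colour $a$. So the assignment satisfies the formula exactly when $\nu_j=0$ for all $j$ in the set $Z$ of the numbers $w_af(a)$.

Put $m=(w+1)H$, so that $Z\subseteq\{1,\dots,m\}$. Let $\ell$ be the least integer with $2^\ell\ge8(2n^2)^{w+2}$, and let $\eta=2^{-\ell}$. A walk of weight $j$ has at most $j/H$ arcs, so $\nu_j\le(2n^2)^{j/H}$. Consequently

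$$\nu_j<2^\ell\quad(j\le m),\qquad\quad\sum_{j>m}\nu_j\eta^j\le\tfrac14\eta^m .$$

Introduce auxiliary bits that encode an integer $\hat\nu_j\in[0,2^\ell)$ for each $j\in\{1,\dots,m\}\setminus Z$. There are at most $m\ell=o(n)$ such bits. Put

$$\varphi=\sum_{j\ge1}\nu_j\eta^j,\qquad\psi=\sum_{j\le m,\ j\notin Z}\hat\nu_j\eta^j .$$

For a satisfying assignment, the choice $\hat\nu_j=\nu_j$ gives $|\varphi-\psi|\le\frac14\eta^m$. For any other assignment, $\psi$ and $\sum_{j\le m}\nu_j\eta^j$ are multiples of $\eta^m$ with different digits in base $2^\ell$. In that case $|\varphi-\psi|\ge\frac34\eta^m$ for every choice of the auxiliary bits.

*4. Linear equations.* Let the auxiliary bits form an additional block, numbered 0. We use vectors $x$ with one coordinate $x_i$ for each variable or auxiliary bit, and one further coordinate $\xi_c$ in each block $c$. Their dimension is $n+o(n)$. Call $x$ *balanced* if $|x|$ is constant on each block, including its coordinate $\xi_c$.

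Given values of all the bits, consider the vectors with $x_i=\xi_c$ for a true bit of block $c$ and $x_i=-\xi_c$ for a false one. Every balanced vector arises in this way. For such vectors, $\xi_c$ times the indicator of a literal of block $c$ is one of the fixed linear forms $(\xi_c\pm x_i)/2$. In particular, each arc $\alpha$ leaving $c$ has a linear form $l_\alpha(x)$ that equals $\xi_c$ if the arc is open and $0$ otherwise. Similarly, $\xi_0\psi$ equals a fixed linear form $l_0(x)$.

Write $f_\alpha$ for the weight of $\alpha$. Let $Gx=0$ be the system

$$\xi_c=\xi_0+\sum_{\alpha\text{ entering }c}\eta^{f_\alpha}l_\alpha(x)\qquad(c\ne0),$$

and define a vector $u$ by

$$u^Tx=\sum_{\alpha\text{ entering }*}\eta^{f_\alpha}l_\alpha(x)-l_0(x).$$

For fixed bits the system reads $\xi=\xi_0e+\Omega\xi$, where $\Omega\ge0$ and $\|\Omega\|_\infty\le n^2\eta<1$. Its solutions form a line, and a nonzero solution has no zero coordinate. Expanding $(I-\Omega)^{-1}$ as a sum over walks gives $u^Tx=\xi_0(\varphi-\psi)$.

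Let $E$ be the symmetric matrix with

$$x^TEx=(u^Tx)^2-\tfrac14\eta^{2m}\xi_0^2 .$$

By part 3, if the formula is satisfiable, then $x^TEx<0$ for some balanced $x\in\ker G$. If it is unsatisfiable, then $x^TEx>0$ for every nonzero balanced $x\in\ker G$.

*5. The interval matrices.* Let $\Pi$ be a permutation matrix whose cycles are the blocks. Put

$$A_\gamma=I+G^TG+\gamma E,\qquad\Delta=\tfrac12(\Pi+\Pi^T),$$

$$\mathbf A=[A_\gamma-\Pi,A_\gamma+\Pi],\qquad\mathbf A'=[A_\gamma-\Delta,A_\gamma+\Delta].$$

We claim that, for all sufficiently small $\gamma>0$, both regularity of $\mathbf A$ and positive definiteness of $\mathbf A'$ are equivalent to unsatisfiability. The function

$$Q(x)=x^TA_0x-|x|^T\Pi|x|=\|Gx\|_2^2+\tfrac12\big\||x|-\Pi|x|\big\|_2^2$$

is nonnegative, and it vanishes exactly at the balanced vectors of $\ker G$.

*5.1. Unsatisfiable formula.* Here $Q$ is positive on the compact set of unit vectors with $x^TEx\le0$. Hence, for small $\gamma>0$, we have $Q(x)+\gamma x^TEx>0$ for all $x\ne0$. Each member $S$ of $\mathbf A$ or $\mathbf A'$ satisfies

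$$x^TSx\ge Q(x)+\gamma x^TEx .$$

Thus $\mathbf A$ is regular and $\mathbf A'$ is positive definite.

*5.2. Satisfiable formula.* Take a balanced $x\in\ker G$ with $x^TEx<0$, and let $y$ be its vector of signs. The matrix $S_\gamma=A_\gamma-T_y\Pi T_y$ belongs to $\mathbf A$, and its symmetric part belongs to $\mathbf A'$. Since $x^TS_\gamma x=\gamma x^TEx<0$, the interval matrix $\mathbf A'$ is not positive definite.

Next, for every vector $v$,

$$v^TS_0v=\|Gv\|_2^2+\tfrac12\|T_yv-\Pi T_yv\|_2^2 .$$

By part 4, this vanishes only for multiples of $x$. Also $S_0x=S_0^Tx=0$. Therefore $\operatorname{adj}S_0=\rho\,xx^T$ with $\rho\ne0$.

For $\gamma>0$ the matrix $S_0+\gamma I$ has a positive definite symmetric part. Its determinant $\gamma\rho\|x\|_2^2+O(\gamma^2)$ is thus positive, so $\rho>0$. It follows that

$$\det S_\gamma=\gamma\rho\,x^TEx+O(\gamma^2)<0$$

for small $\gamma>0$, whereas $\det A_\gamma>0$. The segment joining $A_\gamma$ and $S_\gamma$ contains a singular matrix, so $\mathbf A$ is not regular.

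*6. Conclusion.* The two properties are determined by the signs of $\det(A_\gamma+\Pi T_z)$ and of the leading principal minors of $A_\gamma-T_z\Delta T_z$. After clearing denominators, these are integer polynomials in $\gamma$ with coefficients of $n^{O(1)}$ bits. Cauchy's root bound gives a computable $\gamma_0=2^{-n^{O(1)}}$ such that each of them has constant sign on $(0,\gamma_0]$. We take $\gamma=\gamma_0$.

Now $\mathbf A'$ is an instance of (IV). Multiplying $\mathbf A$ by $\Pi^T$ gives an instance of (III), and Section 2 converts it into instances of (I) and (II). All have order $n+o(n)$ and polynomial length. Applying the assumed algorithm to the $2^{o(n)}$ instances that arise from part 1 proves the theorem. □
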